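\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\HR}{\mathrm{HR}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\dist}{\mathrm{dist}}

\title{Recurrent Neural Networks Attain the Minimax Rate\\ in Temporal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent neural networks (RNNs) are a standard way to model the intensity of a temporal point process (TPP). Chen, Fang and Yu proved that a $\tanh$ RNN fitted by maximum likelihood to $n$ Poisson or Hawkes sequences has vanishing excess risk, at rates slower than $n^{-1/2}$. We show that the minimax rate is $n^{-2\tau/(2\tau+1)}$, where $\tau$ is the lowest smoothness among the background, the excitation function and the link. The same fully connected architecture attains this rate up to logarithms, with two layers for linear Hawkes processes and three for nonlinear ones with an unknown link. With two more layers and recurrent matrices of norm at most one, the logarithms disappear. This holds for the fitted network itself in the Poisson and nonlinear cases, and for a Hawkes intensity read off from it in the linear case. The width used for the exact rate has the smallest possible order, and no stability condition is needed.
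\end{abstract}

\section{Introduction}

A temporal point process (TPP) describes events in continuous time through a conditional intensity. Classical models, such as the Hawkes process \cite{hawkes}, prescribe how this intensity depends on the past. Neural models \cite{du,mei} let a recurrent neural network (RNN) learn the dependence from data. One would like to know the statistical price of this flexibility.

Chen, Fang and Yu \cite{cfy} gave excess risk bounds for RNN-TPPs fitted to $n$ independent sequences. With an $s$-smooth background, their rate is $\tilde O(n^{-s/(2s+2)})$ for Poisson processes and for Hawkes processes with exponential excitation. It deteriorates for a general excitation function, and it is $\tilde O(n^{-1/4})$ for a Lipschitz link. These are the best bounds we know of for this estimator. The authors ask whether better approximation rates are possible, perhaps with narrower or shallower networks. In this paper we determine the optimal rate and the optimal width.

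Sharper results exist in neighboring settings. Feedforward networks are nearly minimax for Poisson intensities \cite{ohn,yara}, and rates are known for intensities driven by mixing covariates \cite{gyotoku}. RNNs are nearly minimax for regression on inputs of fixed length \cite{jiao,cai}. In regression with feedforward networks, the logarithmic factors have been removed for ReLU \cite{ou,nagler} and for a specially designed activation \cite{li}. Estimators built on the Hawkes form achieve the usual nonparametric exponents, from one long path \cite{rbs} or from repeated paths \cite{ms}. None of these results covers a recurrent network that has to learn from a history of unbounded length.

There are four obstacles.
(a) \textit{Unbounded loss.} A uniform deviation bound cannot give a rate below $n^{-1/2}$, and truncating the loss introduces logarithms.
(b) \textit{Dense layers.} A network of width $D$ has entropy of order $D^2\log n$ or more by the usual bounds. An optimal construction must use all of this capacity, whereas that of \cite{cfy} resolves only about $D$ pieces of a function.
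(c) \textit{Long histories.} A general excitation function has no finite Markov representation, and the sample may contain sequences with about $\log n$ events.
(d) \textit{Unknown link.} Stacking a network for the link on a network for its argument doubles the depth.

We address them as follows.
(a) We use exact likelihood ratio identities, which do not involve the size of the loss.
(b) The first layer finds a coarse cell and sets the biases of the second layer accordingly. Moving the biases slightly encodes $D^2$ coefficients. Permuting them encodes $D^2\log D$ bits.
(c) The hidden state stores the event times in a shift register. Histories with $J$ events are handled by their own subnetwork, of width about $D/(J+1)^2$. These widths are summable, and the loss of accuracy is only polynomial in $J$.
(d) The network for the link starts from coarse versions of its argument while the finer versions are still being computed.

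Our contributions are the following.

(i) For the class, estimator and depth of \cite[Theorem 1]{cfy}, we obtain the optimal exponent in all three cases of that theorem. We also obtain it in the nonlinear case, with three layers instead of four. The table lists the exponents $a$ in the bounds $\tilde O(n^{-a})$. For example, when $s=k=2$ the exponent rises from $1/12$ to $4/5$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Model & \cite{cfy} & Here (optimal)\\
\midrule
Poisson, exponential Hawkes & $\frac{s}{2s+2}$ & $\frac{2s}{2s+1}$\\[4pt]
Hawkes, $k$-smooth excitation & $\frac12\big(\frac{s}{s+1}\wedge\frac{k-1}{k+4}\big)$ & $\frac{2s}{2s+1}\wedge\frac{2k}{2k+1}$\\[4pt]
Nonlinear Hawkes, Lipschitz link & $\frac14$ & $\frac23$\\
\bottomrule
\end{tabular}
\end{center}

(ii) With non-expansive recurrent matrices and two more layers, we obtain these rates without logarithmic factors. In the linear Hawkes case, the exact excess risk bound uses an explicit read-out of the fitted network.

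(iii) We prove matching lower bounds for the risk and for the width, and show that the width can be chosen from the data.

Section \ref{sec:pre} fixes the setting and Section \ref{sec:main} states the main results. Sections \ref{sec:sto} and \ref{sec:app} treat the stochastic and approximation errors. Section \ref{sec:low} gives the lower bounds, and Section \ref{sec:dis} concludes. All proofs are in the supplementary material.

\section{Preliminaries}\label{sec:pre}

\subsection{Framework Specification}

The data $S_1,\dots,S_n$ are independent copies of an event sequence $S=(t_1,\dots,t_{N_e})$ on a fixed interval $[0,T]$, with counting process $N(t)$ and conditional intensity $\lambda^*$. For a positive predictable intensity $\lambda(t)=\lambda(t;S)$, let
\[
\loss(\lambda,S)=\int_0^T\lambda(t)\,dt-\sum_{j=1}^{N_e}\log\lambda(t_j),\qquad
\Delta_\lambda(S)=\loss(\lambda,S)-\loss(\lambda^*,S).
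\]
The empirical risk minimizer (ERM) $\hat\lambda$ over a class $\F$ is a measurable minimizer of $\sum_i\loss(\lambda,S_i)$. Compensating the sum over events shows that the excess risk is
\begin{equation}\label{eq:ER}
\ER(\lambda)=\E\Delta_\lambda(S)=\E\int_0^T\phi(\lambda^*(t),\lambda(t))\,dt,\qquad \phi(x,y)=x\log(x/y)-x+y.
\end{equation}
It is the Kullback--Leibler divergence between the two laws of $S$. We also use the truncated Hellinger risk
\[
\HR(\lambda)=\E[1\wedge H_\lambda(S)],\qquad H_\lambda(S)=\int_0^T\big(\sqrt{\lambda(t)}-\sqrt{\lambda^*(t)}\big)^2dt .
\]
In both risks the expectation is over a fresh sequence.

\subsection{RNN Structure}

We use the architecture of \cite{cfy}. Put $t_0=0$, $t_{N_e+1}=T$, $\sigma=\tanh$ and $f(x)=(x\vee l_f)\wedge u_f$. For $t\in(t_j,t_{j+1}]$, set $h^{(0)}(t)=(t,t-t_j)^\top$ and
\begin{align*}
h^{(l)}(t)&=\sigma\big(W_x^{(l)}h^{(l-1)}(t)+W_h^{(l)}h^{(l)}(t_j)+b^{(l)}\big),\qquad 1\le l\le L,\\
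\lambda_\theta(t;S)&=f\big(W_x^{(L+1)}h^{(L)}(t)+b^{(L+1)}\big),
\end{align*}
starting from $h^{(l)}(t_0)=0$. For $D\ge2$ and $1\le B_h\le B_m$, let $\F_D$ consist of all such intensities with hidden widths $D$ and
\[
\|W_x^{(l)}\|_2\le B_m,\qquad \|b^{(l)}\|_2\le B_m,\qquad \|W_h^{(l)}\|_2\le B_h .
\]
Narrower networks are included by padding with zeros. No sparsity is imposed. The class in the main theorems of \cite{cfy} is the case $B_h=B_m$.

\subsection{Classical TPPs}

Given a background $\lambda_0$ and an excitation function $\mu$, write
\[
z(t)=\lambda_0(t)+\sum_{j:t_j<t}\mu(t-t_j).
\]
\textbf{Linear Hawkes process.} Here $\lambda^*=z$. The choice $\mu=0$ gives a Poisson process, and $\mu(t)=\alpha e^{-\beta t}$ gives the exponential (vanilla) Hawkes process.

\noindent\textbf{Nonlinear Hawkes process.} Here $\lambda^*=\Psi(z)$ for a link $\Psi$. A linear $\lambda_0$ and a negative constant $\mu$ give a self-correcting process.

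\subsection{Notations}

For $\tau>0$ put $q=\lceil\tau\rceil$. The H\"older ball $C^\tau(I,B)$ consists of the functions on $I$ whose derivatives of orders $0,\dots,q-1$ are bounded by $B$ and which satisfy $|g^{(q-1)}(x)-g^{(q-1)}(y)|\le B|x-y|^{\tau-q+1}$. For integer $\tau$ it is the Sobolev ball $W^{\tau,\infty}(I,B)$. Note that $C^s(I,B)\subset C^\tau(I,2B)$ for $s\ge\tau$.

The letters $C,c$ denote positive constants that may change from line to line. They may depend on fixed quantities such as $T$, $L$, the smoothness indices, and $B_0,B_1,\kappa$ below. They do not depend on $n$, the width, the number of events or the unknown functions. The same applies to the threshold implicit in ``large''. The notation $\tilde O$ hides powers of $\log n$, and $\mathcal N$ denotes a covering number with centers in the class.

\section{Main Results}\label{sec:main}

Fix $0<B_1<B_0$ and consider the following assumptions.

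(A1) $\lambda_0\in C^s([0,T],B_0)$ and $\mu\in C^k([0,T],B_0)$, where $s,k>0$.

(A2) $\lambda^*=z$, $\lambda_0\ge B_1$ and $\mu\ge0$. In this case $\tau=s\wedge k$.

(A3) $\lambda^*=\Psi(z)$, $\Psi\in C^r(\R,B_0)$, $\Psi\ge B_1$ and $s,k,r\ge1$. In this case $\tau=s\wedge k\wedge r$.

We call (A1) and (A2) the linear model, and (A1) and (A3) the nonlinear model. We do not assume $\int\mu<1$. For $\mu=0$ or an exponential $\mu$ one may take $k=s$. For suitable $B_0,B_1$, these models therefore contain those of \cite[Theorems 1 and 2]{cfy}.

We study two choices of hyperparameters, each with its own rate $R_n$. In both, $B_m=n^\kappa$ and $l_f=B_1\wedge1$. Here $\kappa\ge\kappa_0(\lceil\tau\rceil,L)$ is fixed, and $\kappa_0$ is the constant in Theorem \ref{thm:app}.
\begin{align*}
&\text{Design I:} && B_h=B_m, && D=\big\lceil(n/\log^2n)^{\frac1{4\tau+2}}\big\rceil, && R_n=(n^{-1}\log^2n)^{\frac{2\tau}{2\tau+1}};\\
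&\text{Design II:} && B_h=1, && D=\big\lceil n^{\frac1{4\tau+2}}/\sqrt{\log n}\,\big\rceil, && R_n=n^{-\frac{2\tau}{2\tau+1}}.
\end{align*}
Throughout, $m_n=\lceil4e^{B_0T}\log n\rceil$.

In the linear model, the fitted network also yields estimates of $\lambda_0$ and $\mu$ when it is run on histories with at most one event. Write $\lambda^\circ=\lambda\wedge2B_0$ and define the \emph{read-out}
\begin{gather*}
\tilde\lambda_0(t)=\hat\lambda^\circ(t;\emptyset),\qquad
\tilde\mu(u)=\frac1{T-u}\int_0^{T-u}\big\{\hat\lambda^\circ(v+u;\{v\})-\tilde\lambda_0(v+u)\big\}\,dv,\\
\tilde\lambda(t)=B_1\vee\Big\{\tilde\lambda_0(t)+\sum_{j:t_j<t}\tilde\mu(t-t_j)\Big\}.
\end{gather*}

\begin{theorem}\label{thm:lin}
Assume (A1) and (A2). Use Design I with a fixed $L\ge2$, or Design II with a fixed $L\ge4$. For large $n$, with probability at least $1-n^{-2}$, the ERM over $\F_D$ satisfies the following.

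(i) (Poisson case) If $\mu=0$ and $u_f=B_0$, then $\ER(\hat\lambda)\le CR_n$.

(ii) (Hawkes case) If $u_f=B_0(m_n+1)$, then
\[
\HR(\hat\lambda)\le CR_n,\qquad \ER(\hat\lambda)\le CR_n\log n\,\log\log n .
\]

(iii) (Read-out) In the setting of (ii),
\[
\ER(\tilde\lambda)+\int_0^T(\tilde\lambda_0-\lambda_0)^2dt+\int_0^T(T-u)\{\tilde\mu(u)-\mu(u)\}^2du\le CR_n .
\]
\end{theorem}

\begin{theorem}\label{thm:non}
(Nonlinear Hawkes case) Assume (A1) and (A3), and let $u_f=B_0$. Use Design I with a fixed $L\ge3$, or Design II with a fixed $L\ge5$. For large $n$, with probability at least $1-n^{-2}$, the ERM over $\F_D$ satisfies $\ER(\hat\lambda)\le CR_n$.
\end{theorem}

All these risks are deterministically $O(\log^2n)$, so the bounds also hold in expectation. By Theorem \ref{thm:low}, no estimator has worst-case risk of smaller order than $n^{-2\tau/(2\tau+1)}$. This is therefore the exact minimax excess risk in each model.

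The smoothness need not be known. By Lemma \ref{lem:cov}, there is a constant $C_1=C_1(L,T,B_0,\kappa)$ such that, for $2\le D\le n$, the entropy of $\F_D$ needed in Theorem \ref{thm:sto} is at most
\begin{equation}\label{eq:ent}
\mathcal E(D)=C_1D^2\log^2n\quad\text{(Design I)},\qquad \mathcal E(D)=C_1D^2\log n\quad\text{(Design II)}.
\end{equation}

\begin{corollary}\label{cor:ad}
Let $\hat\lambda$ minimize $\sum_i\loss(\lambda,S_i)+3\mathcal E(D)$ over $2\le D\le n$ and $\lambda\in\F_D$. Then the conclusions of Theorems \ref{thm:lin} and \ref{thm:non} hold for every $\tau$ with $\kappa_0(\lceil\tau\rceil,L)\le\kappa$.
\end{corollary}

\begin{remark}
The analysis in \cite{cfy} balances $D^{-s}$ against $D/\sqrt n$ in the Poisson case. Design I balances $D^{-4\tau}$ against $D^2\log^2n/n$. Design II balances $(D^2\log D)^{-2\tau}$ against $D^2\log n/n$, and there the two logarithms cancel.
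\end{remark}

\section{Stochastic Error}\label{sec:sto}

In this section we use only the bounds
\begin{equation}\label{eq:growth}
B_1\le\lambda^*(t)\le B_0\{1+N(t-)\},
\end{equation}
which hold in both models. As in \cite{cfy}, networks are compared on sequences of bounded length, through $\|\lambda\|_{(m)}=\sup_{S:N_e\le m}\sup_t|\lambda(t;S)|$.

\subsection{Main Variance Term}

\begin{theorem}\label{thm:sto}
Let $n\ge5$ and $\mathcal D\subset\{2,\dots,n\}$. Suppose that $\mathcal E(D)\ge\log\mathcal N(\F_D,n^{-2},\|\cdot\|_{(m_n)})$ for $D\in\mathcal D$. Let $(\hat D,\hat\lambda)$ minimize $\sum_i\loss(\lambda,S_i)+3\mathcal E(D)$ over $D\in\mathcal D$ and $\lambda\in\F_D$. Fix $D\in\mathcal D$ and $\bar\lambda\in\F_D$ such that
\[
Z(S):=\one\{N_e\le m_n\}\int_0^T(\bar\lambda-\lambda^*)^2dt\le1\quad\text{for all }S.
\]
Then, with probability at least $1-n^{-2}$,
\[
\HR(\hat\lambda)\le C\Big\{\E Z(S)+\frac{\mathcal E(D)+\log n}{n}\Big\},
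\]
where $C$ does not depend on $u_f$.
\end{theorem}

When $\mathcal D$ has one element, $\hat\lambda$ is the ERM. The proof adapts the affinity argument of Barron and Cover \cite{bc}. Hellinger bounds for counting process likelihoods go back to van de Geer \cite{vdg}; see also \cite{yara}.

\subsection{Key Techniques}

\subsubsection{Number of Events}

On a fixed interval, comparison with a pure birth process replaces the stability condition.

\begin{lemma}\label{lem:count}
Under \eqref{eq:growth}, $\PP(N_e\ge j)\le(1-e^{-B_0T})^j$ for all $j\ge0$. In particular, $\PP(N_e>m_n)\le n^{-4}$. Moreover, $\E[N_eN(v)]\le Cv$ for $v\in[0,T]$.
\end{lemma}

\subsubsection{Comparison of Risks}

Histories with at most one event determine a linear Hawkes process, as in the identifiability proof of \cite{ms}. We measure distance on such histories by
\[
\varrho(\lambda,\lambda')^2=\int_0^T(\lambda^\circ-\lambda'^\circ)^2(t;\emptyset)\,dt+\int_0^T\!\!\int_v^T(\lambda^\circ-\lambda'^\circ)^2(t;\{v\})\,dt\,dv .
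\]

\begin{lemma}\label{lem:risk}
Under \eqref{eq:growth}, every positive predictable $\lambda$ satisfies
\begin{equation}\label{eq:chain}
c\,\varrho(\lambda,\lambda^*)^2\le\HR(\lambda)\le\ER(\lambda)\le\E\int_0^T\frac{(\lambda-\lambda^*)^2}{\lambda}\,dt .
\end{equation}
If $l_f\le\lambda\le u_f$, and $\lambda^*\le u_f$ whenever $N_e\le m_n$, then
\begin{equation}\label{eq:conv}
\ER(\lambda)\le\{9+4\log(u_f/l_f)\}(1+Tu_f)\HR(\lambda)+Cu_f^2n^{-2}.
\end{equation}
\end{lemma}

\subsubsection{Complexity of the RNN-TPP Class}

The next bound is a form of \cite[Lemmas 4 and 5]{cfy}. Its last term vanishes in Design II.

\begin{lemma}\label{lem:cov}
For $m\ge1$ and $0<\varepsilon\le1$, with $C$ depending only on $L$ and $T$,
\[
\log\mathcal N(\F_D,\varepsilon,\|\cdot\|_{(m)})\le CD^2\big\{\log\big(D(m+1)B_m/\varepsilon\big)+m\log B_h\big\}.
\]
\end{lemma}

\section{Approximation Error}\label{sec:app}

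Define
\[
\epsilon(d)=d^{-2\tau}\quad\text{(Design I)},\qquad \epsilon(d)=(d^2\log d)^{-\tau}\quad\text{(Design II)}.
\]
A quantity is \emph{polynomial in $d$} if, for large $d$, its absolute value is at most a power of $d$ whose exponent depends only on $q=\lceil\tau\rceil$ and $L$. Weights always include biases.

\subsection{Poisson Case}

Here the target is a function of one variable. A \emph{mixed network} is a feedforward network with affine output in which each hidden unit applies $\sigma$, a power $x^p$ with $1\le p\le q$, or the threshold $\one\{x\ge0\}$. Units with $p=1$ carry a value to the next layer. An input has \emph{margin} $\gamma$ if the argument of every threshold unit has absolute value at least $\gamma$. Finite differences, as used in \cite{drlm}, turn mixed networks into $\tanh$ networks.

\begin{lemma}\label{lem:sim}
Let $B\ge2$. Suppose that a mixed network has at most $L$ hidden layers, and that its input dimension, width and weights are bounded by $B$. There is a $\tanh$ network of the same depth, at most $q+1$ times as wide and with weights at most $B^{C(q,L)}$, that differs from it by at most $1/B$ at every input with entries in $[-B,B]$ and margin $1/B$.
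\end{lemma}

The next lemma stores a table with about $d^2$ entries in about $d$ thresholds. The output weights are the same for every row of the table.

\begin{lemma}\label{lem:table}
Fix an integer $E\ge1$ and let $d$ be large. Let $V(a,b)$ be integers with $|V(a,b)|\le d^{2q+1}$, indexed by the integers $0\le a<d$ and $-Ed\le b<Ed$. There are $w\le Cd$ numbers $c_i$, polynomial in $d$, and integers $\theta_i(a)\in[-Ed,Ed]$ such that
\[
V(a,\lfloor\xi\rfloor)=\sum_{i=1}^wc_i\one\{\xi\ge\theta_i(a)\}\qquad\text{for all $a$ and all }\xi\in[-Ed,Ed).
\]
\end{lemma}

A \emph{block} is a mixed network whose $i$-th hidden layer may also read an external number $y_i$. For a fixed integer $A\ge1$, call the external inputs \emph{consistent} if some $y\in[0,1]$ satisfies
\[
|y_1-y|\le A/d,\qquad |y_i-y|\le A/d^2\quad(i\ge2).
\]
The Poisson case needs only $y_1=y_2=y_3=t/T$. Unequal inputs will be used for the link.

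\begin{lemma}\label{lem:block}
Let $g\in C^\tau(\R,1)$ vanish outside $[-1,2]$, and let $d$ be large. There are blocks of width at most $Cd$, with weights polynomial in $d$, that do the following on consistent inputs.

(i) With two hidden layers, approximate $g(y_2)$ within $Cd^{-2\tau}$.

(ii) With two hidden layers, compute exactly a prescribed integer-valued function of $\lfloor d^2y_2\rfloor$ that is bounded by $d^{2q+1}$.

(iii) With three hidden layers, approximate $g(y_3)$ within $C(d^2\log d)^{-\tau}$.

\noindent In (i), all threshold arguments lie in $dy_1+\Z$. In (ii) and (iii), they lie in $dy_1+\Z$ or $d^2y_2+\Z$.
\end{lemma}

\begin{remark}
Nested coarse and fine partitions are a known way to double the approximation exponent of dense networks; see \cite{syz} for ReLU and \cite{langer} for the sigmoid. Gaining a logarithm from a dictionary of local shapes is due to Yarotsky \cite{yarotsky}. Related logarithmic gains appear in \cite{syz,nagler}, and for threshold circuits in \cite{lupanov}. The expansion in wide translates used for (i) is in the spirit of \cite{mazya}. We need the specific versions above because of their small depth and their tolerance of unequal inputs.
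\end{remark}

\subsection{Linear and Nonlinear Hawkes Cases}

Suppose that exactly $J$ events precede $t$. Then $\lambda^*(t)$ is a function of
\[
u_0=t/T,\qquad u_j=(t-t_j)/T\quad(1\le j\le J).
\]

\begin{lemma}\label{lem:fixed}
Let $d$ be large, $0\le J\le d$ and $0<\gamma\le1/4$. There is a mixed network of width at most $C(J+1)d$, with weights polynomial in $d$, that approximates this function on $[0,1]^{J+1}$ within $C(J+1)^q\epsilon(d)$. In the linear model it has two hidden layers for Design I and three for Design II. In the nonlinear model it has one more. It has margin $\gamma/d$ whenever $\dist(d^2u_j,\Z)\ge\gamma$ for all $j$.
\end{lemma}

We run these networks side by side, with $d$ decreasing in $J$, and let an event counter select one of them.

\begin{theorem}\label{thm:app}
Take the model, design and depth of Theorem \ref{thm:lin} or \ref{thm:non}. There is $\kappa_0=\kappa_0(q,L)$ with the following property. For every large $D$, if $B_m\ge D^{\kappa_0}$ and $u_f\le D$, then some $\bar\lambda\in\F_D$ satisfies
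\[
\int_0^T(\bar\lambda-\lambda^*)^2dt\le C(1+N_e)^{14q}\epsilon(D)^2
\]
on every sequence with $N_e\le D^{1/8}$ along which $\lambda^*\le u_f$.
\end{theorem}

All moments of $N_e$ are bounded, so the length of the history costs only a constant factor on average.

\section{Optimality of the Rate and the Width}\label{sec:low}

\begin{theorem}\label{thm:low}
Consider the linear or the nonlinear model, and let $n$ be large.

(i) Every estimator $\check\lambda$ with values in the positive predictable intensities satisfies
\[
\sup_{\lambda^*}\PP\big\{\ER(\check\lambda)\ge\HR(\check\lambda)\ge c\,n^{-\frac{2\tau}{2\tau+1}}\big\}\ge\tfrac14 .
\]

(ii) Fix $L$, $\kappa$ and $C'$, and let $B_h\le B_m\le n^\kappa$. If $\inf_{\lambda\in\F_D}\ER(\lambda)\le C'n^{-2\tau/(2\tau+1)}$ for every $\lambda^*$ in the model, then $D\ge c\,n^{1/(4\tau+2)}/\sqrt{\log n}$.

If $\tau=s$, or if $\tau=r$ in the nonlinear model, both claims remain true when $\mu$ is any fixed, known, admissible function.
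\end{theorem}

The last sentence covers the Poisson and exponential cases. Part (ii) shows that, for fixed depth and polynomial weights, the width of Design II can be reduced by at most a constant factor.

\section{Discussion}\label{sec:dis}

A fully connected RNN is not told that the data have Hawkes structure. Nevertheless, it learns them at the rate of the best estimator that is told so, exactly or up to logarithms. It therefore needs only about $n^{1/(4\tau+2)}$ hidden units per layer.

Several questions remain. In the linear Hawkes case, our excess risk bound for the ERM itself has an extra factor $\log n\log\log n$, which comes from the growing clipping level. The read-out removes it, and we do not know whether that step is necessary. We also do not know the least depth that gives the exact rate. Finally, as in \cite{cfy}, the horizon $T$ is fixed and the results concern a global minimizer, so they do not address gradient-based training.

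\newpage
\begin{center}\textbf{Supplementary Material}\end{center}

\section{Proofs in Sections \ref{sec:main} and \ref{sec:sto}}

\subsection{Proof of Lemma \ref{lem:count}}

Let $Y$ be a pure birth process with $Y(0)=1$ and rate $B_0Y(t-)$. Construct $N$ and $Y$ by thinning the same Poisson random measure. By \eqref{eq:growth} and induction over the jumps, $1+N(t)\le Y(t)$. The variable $Y(t)$ is geometric, with $\PP(Y(t)>j)=(1-e^{-B_0t})^j$. This gives the tail bounds. By the branching property,
\[
\E[N_eN(v)]\le e^{B_0(T-v)}\E[Y(v)(Y(v)-1)]=2e^{B_0T}(e^{B_0v}-1)\le Cv .
\]

\subsection{Proof of Lemma \ref{lem:risk}}

Applying $\log u\le u-1$ to $u=\sqrt{y/x}$ and to $u=x/y$ gives
\[
(\sqrt x-\sqrt y)^2\le\phi(x,y)\le(x-y)^2/y .
\]
This proves the last two inequalities in \eqref{eq:chain}. On a sequence with at most one event we have $\lambda^*\le2B_0$, and so
\[
\int_0^T(\lambda^\circ-\lambda^*)^2dt\le\min\{4B_0^2T,\,8B_0H_\lambda\}\le C(1\wedge H_\lambda).
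\]
The empty sequence has probability at least $e^{-B_0T}$. The sequence $\{v\}$ has density at least $B_1e^{-2B_0T}$ in $v$. Integrating gives the first inequality.

If $x\le4y$, then $\phi(x,y)\le(x-y)^2/y\le9(\sqrt x-\sqrt y)^2$. If $x>4y$, then $\phi(x,y)\le x\log(x/y)\le4\log(x/y)(\sqrt x-\sqrt y)^2$. On $\{N_e\le m_n\}$ we also have $H_\lambda\le Tu_f$, hence $H_\lambda\le(1+Tu_f)(1\wedge H_\lambda)$. This gives the first term of \eqref{eq:conv}. The remaining sequences contribute at most
\[
Tl_f^{-1}\E\big[\{u_f+B_0(1+N_e)\}^2\one\{N_e>m_n\}\big]\le Cu_f^2n^{-2},
\]
by the Cauchy--Schwarz inequality and Lemma \ref{lem:count}.

\subsection{Proof of Lemma \ref{lem:cov}}

Take two admissible parameter vectors whose entries differ by at most $\eta$. Corresponding matrices then differ by at most $D\eta$ in spectral norm. Let $e_{l,j}$ be the supremum of the Euclidean distance between the two values of $h^{(l)}(t)$, over all $S$ and $t$ with $N(t-)=j$. Put $e_{0,j}=e_{l,-1}=0$. Hidden vectors have norm at most $\sqrt D$, so
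\[
e_{l,j}\le B_me_{l-1,j}+B_he_{l,j-1}+CD^{3/2}\eta .
\]
Let $e_l=\max_{j\le m}e_{l,j}$ and $\Lambda=(m+1)B_h^mB_m$. Iterating in $j$ gives $B_me_l\le\Lambda(B_me_{l-1}+CD^{3/2}\eta)$. Iterating in $l$ shows that the two intensities differ by at most $C\Lambda^LD^{3/2}\eta$ in $\|\cdot\|_{(m)}$. Choose $\eta$ to make this equal to $\varepsilon$.

There are at most $4LD^2$ parameters, all in $[-B_m,B_m]$. Partition this cube into cells of side at most $\eta$, and take one admissible point from each cell that contains one. The resulting cover has at most $(1+2B_m/\eta)^{4LD^2}$ elements.

\subsection{Proof of Theorem \ref{thm:sto}}

Let $\chi(S)=\int_0^T(\bar\lambda-\lambda^*)^2/\bar\lambda\,dt$. The definition of the loss gives
\[
\tfrac12(H_\lambda-\Delta_\lambda)=-\Delta_{\sqrt{\lambda\lambda^*}},\qquad
\Delta_{\bar\lambda}-\chi=-\Delta_{(\lambda^*)^2/\bar\lambda}.
\]
By Lemma \ref{lem:lr},
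\[
\E e^{(H_\lambda-\Delta_\lambda)/2}\le1,\qquad \E e^{\Delta_{\bar\lambda}-\chi}\le1 .
\]
Since $e^{-u}\le1-u/2$ and $e^u\le1+2u$ on $[0,1]$, we also have
\[
\E e^{-H_\lambda}\le e^{-\HR(\lambda)/2},\qquad \E e^Z\le e^{2\E Z}.
\]

Let $\mathcal G_{D'}\subset\F_{D'}$ be a minimal $n^{-2}$-cover for $\|\cdot\|_{(m_n)}$, and put $x=4\log n$. We apply independence, Markov's inequality and a union bound. Outside an event of probability $(2n+2)n^{-4}$, for all $D'\in\mathcal D$ and $\lambda\in\mathcal G_{D'}$,
\begin{align*}
\textstyle\sum_iH_\lambda(S_i)&\le\textstyle\sum_i\Delta_\lambda(S_i)+2\{\mathcal E(D')+x\},&
n\HR(\lambda)&\le2\textstyle\sum_iH_\lambda(S_i)+2\{\mathcal E(D')+x\},\\
\textstyle\sum_i\Delta_{\bar\lambda}(S_i)&\le\textstyle\sum_i\chi(S_i)+x,&
\textstyle\sum_iZ(S_i)&\le2n\E Z+x .
\end{align*}
Outside a further event of probability $n^{-3}$, every $S_i$ has at most $m_n$ events, and then $\chi(S_i)\le Z(S_i)/l_f$. The total failure probability is at most $n^{-2}$.

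Choose $\lambda'\in\mathcal G_{\hat D}$ within $n^{-2}$ of $\hat\lambda$. Their total losses differ by at most $n(T+m_n/l_f)n^{-2}\le C$. By the definition of $(\hat D,\hat\lambda)$,
\begin{align*}
n\HR(\lambda')&\le2\Big\{\sum_i\Delta_{\lambda'}(S_i)+3\mathcal E(\hat D)\Big\}+6x\\
&\le2\Big\{\sum_i\Delta_{\bar\lambda}(S_i)+3\mathcal E(D)\Big\}+6x+C
\le C\{n\E Z+\mathcal E(D)+\log n\}.
\end{align*}
Finally, $(\sqrt a-\sqrt b)^2\le|a-b|$ implies $\HR(\hat\lambda)\le2\HR(\lambda')+2Tn^{-2}+n^{-4}$.

\subsection{Proofs of Theorems \ref{thm:lin} and \ref{thm:non} and Corollary \ref{cor:ad}}

Let $D$ be the width of the chosen design. For large $n$ we have $m_n\le D^{1/8}$, $u_f\le D\le n$ and $B_m\ge D^{\kappa_0}$. In every case $\lambda^*\le u_f$ on $\{N_e\le m_n\}$. By Theorem \ref{thm:app} and Lemma \ref{lem:count}, some $\bar\lambda\in\F_D$ satisfies
\[
Z\le C(1+m_n)^{14q}\epsilon(D)^2\le1,\qquad \E Z\le C\epsilon(D)^2 .
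\]
Apply Theorem \ref{thm:sto} with \eqref{eq:ent}, taking $\mathcal D=\{D\}$ for the theorems and $\mathcal D=\{2,\dots,n\}$ for the corollary. With probability at least $1-n^{-2}$,
\[
\HR(\hat\lambda)\le C\big\{\epsilon(D)^2+(\mathcal E(D)+\log n)/n\big\}\le CR_n .
\]
Now \eqref{eq:conv} gives Theorem \ref{thm:lin}(i), (ii) and Theorem \ref{thm:non}.

For the read-out, let $e=\tilde\mu-\mu$. The value $e(u)$ is the average over $v\in(0,T-u)$ of
\[
(\hat\lambda^\circ-\lambda^*)(v+u;\{v\})-(\hat\lambda^\circ-\lambda^*)(v+u;\emptyset).
\]
Jensen's inequality and \eqref{eq:chain} give
\[
\int_0^T(\tilde\lambda_0-\lambda_0)^2dt+\int_0^T(T-u)e(u)^2du\le C\varrho(\hat\lambda,\lambda^*)^2\le CR_n .
\]
For a fresh sequence, the Cauchy--Schwarz inequality and Lemma \ref{lem:count} give
\[
\E\int_0^T\Big\{\sum_{t_j<t}e(t-t_j)\Big\}^2dt\le\int_0^Te(u)^2\,\E[N_eN(T-u)]\,du\le C\int_0^T(T-u)e(u)^2du .
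\]
Taking the maximum with $B_1$ does not increase the distance to $\lambda^*$. The last inequality in \eqref{eq:chain} therefore yields $\ER(\tilde\lambda)\le CR_n$.

\section{Proofs in Sections \ref{sec:app} and \ref{sec:low}}

\subsection{Proof of Lemma \ref{lem:sim}}

Constants in this proof depend only on $q$ and $L$. By induction over the layers, all arguments of units in the mixed network are bounded by $B^C$. Since $\sigma$ is analytic and not a polynomial, there is $x_0$ with $\sigma^{(p)}(x_0)\ne0$ for $1\le p\le q$. For a small $\eta>0$, replace $x^p$ by
\[
\frac1{\eta^p\sigma^{(p)}(x_0)}\sum_{i=0}^p(-1)^{p-i}\binom pi\sigma(x_0+i\eta x).
\]
By the mean value theorem for finite differences, the error is at most $C\eta|x|^{p+1}$. Replace $\one\{x\ge0\}$ by $\{1+\sigma(x/\eta)\}/2$. For $|x|\ge1/(2B)$ the error is at most $e^{-2|x|/\eta}\le B\eta$.

Let $e_l$ be the largest error in an argument of layer $l$, counting the output as a final layer. Then $e_1=0$. If $e_l\le1/(2B)$, no threshold argument in layer $l$ changes sign, and $e_{l+1}\le B^C(e_l+\eta)$. Taking $\eta$ to be a sufficiently large power of $1/B$ keeps every $e_l$ below $1/(2B)$. The new weights are at most $B^C$.

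\subsection{Proof of Lemma \ref{lem:table}}

Put $V(a,-Ed-1)=0$ and $U(a,b)=V(a,b)-V(a,b-1)$. Then
\[
V(a,\lfloor\xi\rfloor)=\sum_bU(a,b)\one\{\xi\ge b\}.
\]
Let $Q=\lfloor\sqrt d\rfloor$. Split $U$ into its positive and negative parts and expand each in base $Q$. At most $4q+3$ digits are needed. It therefore suffices to represent the right side when $0\le U(a,b)<Q$.

Draw $r_b$ independently and uniformly from $\{0,\dots,Q-1\}$, and let $U'(a,b)=(U(a,b)+r_b)\bmod Q$. For fixed $a$ and $v$, the number of $b$ with $U'(a,b)=v$ is binomial with mean $2Ed/Q$. By Chernoff's bound, it exceeds $4Ed/Q$ with probability at most $\exp\{-2Ed/(3Q)\}$. There are only $dQ$ pairs $(a,v)$. For large $d$ we may thus fix $(r_b)$ so that none of these counts exceeds $4Ed/Q$. Write
\[
U(a,b)=U'(a,b)-r_b+Q\,e(a,b),\qquad e(a,b)\in\{0,1\}.
\]

Take $\lfloor4Ed/Q\rfloor$ units with output weight $v$ for each $0\le v<Q$. For each $b$, take one more unit with weight $-r_b$ and one with weight $Q$. This list has at most $8Ed$ units and does not depend on $a$.

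Given $a$, go through the values of $b$. Assign threshold $b$ to an unused unit of weight $U'(a,b)$ from the first group and to the unit of weight $-r_b$. If $e(a,b)=1$, assign it also to the unit of weight $Q$ belonging to $b$. The bound on the counts ensures that enough units are available. Give all remaining units the threshold $Ed$, which $\xi$ never reaches. The weights placed at $b$ sum to $U(a,b)$, as required.

\subsection{Proof of Lemma \ref{lem:block}}

In all three blocks, the first layer consists of the units $\one\{dy_1\ge i\}$ for $1\le i<d$. Let $a\in\{0,\dots,d-1\}$ be their sum. By telescoping, \emph{every} function of $a$ is an affine function of these units. Put $E=2A+2$ and $\xi=d^2y_2-da$. Consistency gives $|a-dy|\le A+1$, so $|\xi|\le A+(A+1)d<Ed$.

\textbf{Part (i).} Let $K=d^2$, and use the convention $\hat g(\omega)=\int g(x)e^{-i\omega x}dx$. Fix a real even Schwartz function $\psi$ such that $\hat\psi$ equals one near zero and vanishes outside $[-1,1]$. Define $G(x)=\int g((x-v)/K)\psi(v)\,dv$. The function $\psi$ has integral one and all its higher moments vanish. Taylor's formula and $\hat G(\omega)=K\hat g(K\omega)\hat\psi(\omega)$ give
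\[
|G(x)-g(x/K)|\le CK^{-\tau},\qquad |\hat G|\le CK\,\one_{[-1,1]} .
\]

Let $\ell=(q+1)\log K$ and $\varphi(x)=\sigma'(x/\ell)$. Then $\hat\varphi(\omega)=\pi\ell^2\omega/\sinh(\pi\ell\omega/2)$. Hence $\hat\varphi(\omega)\ge e^{-2\ell}$ for $|\omega|\le1$, and $\hat\varphi(\omega)\le Ce^{-\ell|\omega|}$ for $|\omega|\ge5$. Define the real numbers
\[
v_j=\frac1{2\pi}\int_{-1}^1\frac{\hat G(\omega)}{\hat\varphi(\omega)}e^{ij\omega}d\omega\qquad(j\in\Z).
\]
They satisfy $|v_j|\le CKe^{2\ell}$, which is polynomial in $d$. Poisson summation gives
\[
\sum_{j\in\Z}e^{ij\omega}\varphi(x-j)=\sum_{p\in\Z}\hat\varphi(\omega+2\pi p)e^{i(\omega+2\pi p)x}.
\]
Multiply by $\hat G(\omega)/(2\pi\hat\varphi(\omega))$ and integrate. The term $p=0$ yields $G(x)$. For the other terms $|\omega+2\pi p|\ge5|p|$, so
\[
\sup_x\Big|\sum_jv_j\varphi(x-j)-G(x)\Big|\le CKe^{-3\ell}\le CK^{-\tau}.
\]

Take $x=Ky_2=da+\xi$, and keep the terms $j=da+b$ with $|b|\le(E+1)d$. Each discarded term has $|x-j|>d$. Their sum is at most $CKe^{2\ell}\ell e^{-2d/\ell}\le K^{-\tau}$ for large $d$. The block outputs
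\[
\sum_{|b|\le(E+1)d}\frac1\eta\Big\{\sigma\Big(\frac{\xi-b}\ell+\eta v_{da+b}\Big)-\sigma\Big(\frac{\xi-b}\ell\Big)\Big\}.
\]
Each argument is a multiple of $y_2$ plus a function of $a$, so these are $O(d)$ units of the second layer. The output differs from the retained sum by at most $Cd\,\eta\sup_jv_j^2$. This is at most $K^{-\tau}$ for a choice of $1/\eta$ that is polynomial in $d$.

\textbf{Part (ii).} We have $\lfloor d^2y_2\rfloor=da+\lfloor\xi\rfloor$, so Lemma \ref{lem:table} applies. Each argument $\xi-\theta_i(a)$ equals $d^2y_2$ minus an integer-valued function of $a$.

\textbf{Part (iii).} Put $j=\lfloor d^2y_2\rfloor$ and $\zeta=d^2y_3-j$. Then $|j|\le d^2+A$ and $|\zeta|\le E$. Write
\[
g\Big(\frac{j+\zeta}{d^2}\Big)=\sum_{p=0}^{q-1}\alpha_p(j)\zeta^p+d^{-2\tau}G_j(\zeta),\qquad
\alpha_p(j)=\frac{g^{(p)}(j/d^2)}{p!\,d^{2p}}\in[-1,1].
\]
The derivatives of $G_j$ of order less than $q$ vanish at zero, and $G_j^{(q-1)}$ has H\"older constant at most one. Thus $G_j\in C^\tau([-E,E],C)$. By Lemma \ref{lem:kt}, this ball contains functions $\Gamma_1,\dots,\Gamma_M$, with $M\le\sqrt d$, such that each $G_j$ is uniformly within $C(\log d)^{-\tau}$ of some $\Gamma_{\iota(j)}$.

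Join these functions into one by setting $\Gamma(3Ei+\zeta)=\Gamma_i(\zeta)$ for $|\zeta|\le E$. Interpolate linearly in the gaps and extend by constants. Then $\Gamma$ is bounded by $C$, and $|\Gamma(x)-\Gamma(x')|\le C|x-x'|^{\tau\wedge1}$. Let $x_i=i/\sqrt d$ for $0\le i\le I=\lceil3E(M+1)\sqrt d\,\rceil$, so that $I\le Cd$. Define
\[
\tilde\Gamma(x)=\Gamma(0)+\sum_{i=1}^I\{\Gamma(x_i)-\Gamma(x_{i-1})\}\frac{1+\sigma(d(x-x_i))}2 .
\]
At any $x$, all but at most one of these sigmoids are within $e^{-\sqrt d}$ of $\one\{x\ge x_i\}$. On $[0,x_I]$ we therefore have
\[
|\tilde\Gamma-\Gamma|\le Cd^{-(\tau\wedge1)/2}+Cde^{-\sqrt d}\le C(\log d)^{-\tau}.
\]

Round $\alpha_p(j)$ toward zero to a multiple $\tilde\alpha_p(j)$ of $d^{-2q-1}$. By $q+2$ parallel uses of part (ii), the numbers $j$, $\iota(j)$ and $\tilde\alpha_p(j)$ are affine functions of the second layer. The third layer reads $y_3$, so it can also form $\zeta$. The block outputs
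\[
\sum_{p=0}^{q-1}\tilde\alpha_p(j)\zeta^p+d^{-2\tau}\tilde\Gamma(3E\iota(j)+\zeta).
\]
The last term uses $I$ units. For the products, note that $(p+1)\alpha\zeta^p$ is the coefficient of $x$ in $(\zeta+x\alpha)^{p+1}$. It is thus a fixed linear combination of the power units $(\zeta+i\alpha)^{p+1}$, $0\le i\le p+1$. The total error is at most $Cd^{-2q-1}+C(d^2\log d)^{-\tau}$.

\subsection{Proof of Lemma \ref{lem:fixed}}

A function in $C^\tau([0,1],B)$ extends to a function in $C^\tau(\R,CB)$ that vanishes outside $[-1,2]$. To see this, continue it by its Taylor polynomials at the endpoints and multiply by a smooth cutoff. Lemma \ref{lem:block} then applies after rescaling the output.

Let $g_0(u)=\lambda_0(Tu)$ and $g_j(u)=\mu(Tu)$ for $j\ge1$, so that $z=\sum_{j=0}^Jg_j(u_j)$. A block \emph{at $u_j$} is one whose external inputs all equal $u_j$, carried forward by identity units. If $\dist(d^2u_j,\Z)\ge\gamma$, then $\dist(du_j,\Z)\ge\gamma/d$. Such a block therefore has margin $\gamma/d$.

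\textbf{Linear model.} Add the outputs of the $J+1$ blocks for $g_j$ at $u_j$. Use Lemma \ref{lem:block}(i) for Design I and Lemma \ref{lem:block}(iii) for Design II.

\textbf{Nonlinear model.} Now $\tau\ge1$. Put
\[
\bar g_j=\frac12+\frac{g_j}{2B_0},\qquad y=\frac1{J+1}\sum_{j=0}^J\bar g_j(u_j)\in[0,1],\qquad
\Psi_J(y)=\Psi\big(B_0(J+1)(2y-1)\big).
\]
Then $\lambda^*=\Psi_J(y)$ and $\Psi_J\in C^\tau([0,1],C(J+1)^\tau)$. Extend $\Psi_J$ from $[0,1]$ as above. We apply an outer block for $\Psi_J$ whose $i$-th layer is placed in layer $i+1$ of the network. For this we need inputs $y_i$ that are affine functions of layer $i$.

Let $a_j=\min\{\lfloor du_j\rfloor,d-1\}$ and
\[
y_1=\frac1{(J+1)d}\Big\{\frac12+\sum_{j=0}^J\big\lfloor d\,\bar g_j(a_j/d)\big\rfloor\Big\}.
\]
This is affine in the first layers of the blocks at $u_0,\dots,u_J$. The $\bar g_j$ are Lipschitz, so $|y_1-y|\le C/d$. Because of the term $1/2$, we have $\dist(dy_1,\Z)\ge1/(2J+2)\ge\gamma/d$.

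For Design I, let $y_2$ be the average of the two-layer blocks for $\bar g_j$ at $u_j$. Then $|y_2-y|\le C\epsilon(d)\le C/d^2$. Take the outer block from Lemma \ref{lem:block}(i).

For Design II, use Lemma \ref{lem:block}(ii) to compute
\[
y_2=\frac1{(J+1)d^2}\Big\{\frac12+\sum_{j=0}^J\big\lfloor d^2\bar g_j(\lfloor d^2u_j\rfloor/d^2)\big\rfloor\Big\}.
\]
Then $|y_2-y|\le C/d^2$ and $\dist(d^2y_2,\Z)\ge1/(2J+2)$. Let $y_3$ be the average of the three-layer blocks for $\bar g_j$ at $u_j$, so that $|y_3-y|\le C\epsilon(d)\le C/d^2$. Take the outer block from Lemma \ref{lem:block}(iii).

In both designs the inputs are consistent, with $A$ independent of $J$, and the outer block has the required margin. Its own error is at most $C(J+1)^\tau\epsilon(d)$. The extension of $\Psi_J$ has Lipschitz constant at most $C(J+1)^\tau$, so replacing $y$ by the last input adds an error of the same order.

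\subsection{Proof of Theorem \ref{thm:app}}

Let $L'=L$ in Design I and $L'=L-1$ in Design II. For a small constant $c_0\in(0,1)$, put
\[
m=\lfloor D^{1/8}\rfloor,\qquad \gamma=D^{-4q-3},\qquad d_J=\lfloor c_0D/(J+1)^3\rfloor\quad(0\le J\le m).
\]
For large $D$ we have $d_J\ge\sqrt D$, and hence $\epsilon(d_J)\le C(J+1)^{6q}\epsilon(D)$. At a time $t$ with $N(t-)=J\le m$, define
\[
X(t)=(J,t,t_J,t_{J-1},\dots,t_{J-m+1}),\qquad\text{where }t_j=0\text{ for }j\le0 .
\]
Call $t$ \emph{regular} if $\dist(d_J^2u_j,\Z)\ge\gamma$ for $0\le j\le J$.

\textbf{Step 1. One network for each count.} For each $J\le m$, take the network of Lemma \ref{lem:fixed} with $d=d_J$. Pad it with identity layers to depth $L'$, and apply Lemma \ref{lem:sim} with $B$ a sufficiently large power of $D$. For fixed $J$, the inputs $u_j$ are linear in $X$. We obtain a $\tanh$ network $F_J(X)$ of width at most $Cc_0D/(J+1)^2$, where $C$ does not depend on $c_0$. Its weights are polynomial in $D$. At regular times with $N(t-)=J$,
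\begin{equation}\label{eq:FJ}
|F_J(X(t))-\lambda^*(t)|\le C(J+1)^{7q}\epsilon(D).
\end{equation}

\textbf{Step 2. Selection by the count.} Write $F_J=\beta_J+\sum_ic_{Ji}\sigma(P_{Ji})$, where the $P_{Ji}$ are the arguments in the last hidden layer. Since $L'\ge2$ and $|\sigma|\le1$, there is $M\ge D$, polynomial in $D$, such that $|P_{Ji}|\le M/2$ for all inputs. Let $X_1$ be the first coordinate of $X$, and put
\[
e_J=\one\{X_1\ge J-\tfrac12\}-\one\{X_1\ge J+\tfrac12\}.
\]
Compute $e_J$ in the first layer and carry it forward. Consider the mixed network
\[
\sum_{J=0}^m\Big[\beta_Je_J+\sum_ic_{Ji}\big\{\sigma\big(P_{Ji}+M(1-e_J)\big)-(1-e_J)\big\}\Big].
\]
The bracket with $e_J=1$ equals $F_J$. The others have total absolute value at most $2e^{-M}\sum_{J,i}|c_{Ji}|\le\gamma$. The only thresholds are those defining the $e_J$, and they have margin $1/2$ at $X(t)$.

A second use of Lemma \ref{lem:sim} gives a $\tanh$ network $F$ with $L'$ hidden layers such that $|F(X(t))-F_J(X(t))|\le2\gamma$ whenever $N(t-)=J\le m$. Its width is at most
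\[
Cc_0D\sum_{J\ge0}(J+1)^{-2}+C(m+1)\le D/2
\]
if $c_0$ is small enough. Its weights, and therefore its Lipschitz constant, are polynomial in $D$.

\textbf{Step 3. Recurrent memory.} For a small $\eta>0$, place the following $m+2$ units in the first recurrent layer. For $t\in(t_J,t_{J+1}]$,
\[
\rho_0(t)=\sigma(\eta t),\qquad \rho_i(t)=\sigma(\rho_{i-1}(t_J))\quad(1\le i\le m),\qquad \nu(t)=\sigma(\eta+\nu(t_J)).
\]
Their recurrent matrix is the direct sum of a shift and the scalar $1$, so it has spectral norm one. For $x\ge0$ we have $0\le x-\sigma(x)\le x^3/3$. For $J\le m$, induction over the events gives
\[
|\rho_0(t)/\eta-t|\le C\eta^2,\qquad
|\rho_i(t)/\eta-t_{J+1-i}|\le C(i+1)\eta^2,\qquad
|\nu(t)/\eta-(J+1)|\le(J+1)^4\eta^2 .
\]
Consequently, both vectors
\begin{align*}
X^{\rm I}(t)&=\big(\nu(t_J)/\eta,\ t,\ \rho_0(t_J)/\eta,\dots,\rho_{m-1}(t_J)/\eta\big),\\
X^{\rm II}(t)&=\big(\nu(t)/\eta-1,\ \rho_0(t)/\eta,\dots,\rho_m(t)/\eta\big)
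\end{align*}
are within $C(m+1)^4\eta^2$ of $X(t)$ in every coordinate. We can choose $1/\eta$ polynomial in $D$ so that substituting either one for $X(t)$ changes $F$ by at most $\gamma$.

In Design I, put the first layer of $F$ next to the memory units. It reads $X^{\rm I}$ through $W_x^{(1)}$ and $W_h^{(1)}$. In Design II, put $F$ in layers $2,\dots,L$. It reads $X^{\rm II}$ through $W_x^{(2)}$, so $\|W_h^{(1)}\|_2=1$. In both designs, set $W_h^{(l)}=0$ for $l\ge2$. The width is at most $D$, and all norms are at most $D^{\kappa_0}$ for some $\kappa_0(q,L)$. Applying $f$ to the output defines $\bar\lambda\in\F_D$.

\textbf{Step 4. The error.} Fix a sequence as in the theorem. Since $l_f\le\lambda^*\le u_f$, clipping does not increase the error. By \eqref{eq:FJ}, $|\bar\lambda-\lambda^*|\le C(1+N_e)^{7q}\epsilon(D)$ at regular times.

The set $\{u\in[0,1]:\dist(d_J^2u,\Z)<\gamma\}$ has measure $2\gamma$. Summing over $j\le J\le N_e$ shows that the other times have measure at most $2T\gamma(1+N_e)^2$. At those times the error is at most $u_f\le D$. Since $\gamma D^2\le\epsilon(D)^2$ for large $D$, the theorem follows.

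\subsection{Proof of Theorem \ref{thm:low}}

Fix a nonzero smooth function $\varphi\ge0$ supported in $(0,1)$. For $K\ge8$ and $w\in\{0,1\}^K$, let
\[
g_w(x)=aK^{-\tau}\sum_{i=1}^Kw_i\,\varphi(2Kx/T-i+1).
\]
Then $g_w\in C^\tau(\R,Ca)$, its support lies in $[0,T/2]$, and
\[
\|g_w-g_{w'}\|_{L^2}^2=c\,a^2K^{-2\tau-1}\sum_i|w_i-w_i'| .
\]
Put $B_*=(B_0+B_1)/2$. Define $\lambda_w$ by any row of the following table that applies. An entry ``fixed'' stands for an arbitrary admissible $\mu$ that does not depend on $w$.
\begin{center}
\begin{tabular}{llll}
\toprule
Case & $\lambda_0(t)$ & $\mu$ & $\Psi(x)$\\
\midrule
linear, $\tau=s$ & $B_*+g_w(t)$ & fixed & \\
linear, $\tau=k$ & $B_*$ & $g_w$ & \\
nonlinear, $\tau=s$ & $g_w(t)$ & fixed & $B_*+b\tanh x$\\
nonlinear, $\tau=k$ & $0$ & $g_w$ & $B_*+b\tanh x$\\
nonlinear, $\tau=r$ & $bt$ & fixed & $B_*+g_w(x/b)$\\
\bottomrule
\end{tabular}
\end{center}
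If first $b>0$ and then $a>0$ are chosen small, every $\lambda_w$ belongs to the model and $0\le g_w\le1$.

In every row, $|\lambda_w-\lambda_{\mathbf 0}|\le CaK^{-\tau}\{1+N(t-)\}$, where $\mathbf 0$ is the zero vector. Let $P_w$ be the law of the whole sample under $\lambda_w$. By \eqref{eq:ER}, \eqref{eq:chain} and Lemma \ref{lem:count},
\begin{equation}\label{eq:KL}
\mathrm{KL}(P_w\,\|\,P_{\mathbf 0})\le Cna^2K^{-2\tau}.
\end{equation}
We also have $\varrho(\lambda_w,\lambda_{w'})\ge c\|g_w-g_{w'}\|_{L^2}$. In rows 1, 3 and 5 this follows from the empty history. In rows 2 and 4 it follows from the one-event histories, since each lag $u\le T/2$ receives weight $T-u\ge T/2$. In rows 3 and 4 we use that $\tanh'$ is bounded below on $[0,1]$. For the set $W$ of Lemma \ref{lem:fano}(i), we conclude that
\begin{equation}\label{eq:sep}
\varrho(\lambda_w,\lambda_{w'})\ge c_1aK^{-\tau}\qquad\text{for distinct }w,w'\in W .
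\end{equation}

\textbf{Part (i).} Take $K=\lceil n^{1/(2\tau+1)}\rceil$. For small $a$, the bound \eqref{eq:KL} is at most $(K\log2)/128$. By Lemma \ref{lem:fano}(ii), for some $w$ we have $\varrho(\check\lambda,\lambda_w)\ge c_1aK^{-\tau}/2$ with $P_w$-probability at least $1/4$. Now apply \eqref{eq:chain}.

\textbf{Part (ii).} By \eqref{eq:chain}, each $\lambda_w$ is within $Cn^{-\tau/(2\tau+1)}$ of an element of $\F_D$ in the distance $\varrho$. Take $K=\lceil c_2n^{1/(2\tau+1)}\rceil$, with $c_2$ so small that this distance is at most $c_1aK^{-\tau}/4$. By \eqref{eq:sep}, $\F_D$ contains at least $2^{K/8}$ elements at mutual distance at least $c_1aK^{-\tau}/2$. Since $\varrho(\lambda,\lambda')\le C\|\lambda-\lambda'\|_{(1)}$, Lemma \ref{lem:cov} with $m=1$ gives $K\le CD^2\log(Dn)$. This proves the claim for $D\le n$, and for $D>n$ it is immediate.

\section{Supporting Lemmas}

\begin{lemma}[{\cite[Chapter VI]{bremaud}}]\label{lem:lr}
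Under \eqref{eq:growth}, let $\lambda$ be a positive predictable intensity with $\int_0^T\lambda\,dt<\infty$ almost surely. Then $e^{-\Delta_\lambda(S)}$ is the value at $T$ of a nonnegative supermartingale started at one. In particular, $\E e^{-\Delta_\lambda(S)}\le1$.
\end{lemma}

\begin{lemma}[\cite{kt}]\label{lem:kt}
For a bounded interval $I$ and $0<\varepsilon\le1$, we have $\log\mathcal N(C^\tau(I,B),\varepsilon,\|\cdot\|_\infty)\le C(\tau,I,B)\,\varepsilon^{-1/\tau}$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.9 and Theorem 2.5]{tsybakov}}]\label{lem:fano}
(i) For $K\ge8$ there is a set $W\subset\{0,1\}^K$, containing $\mathbf 0$ and at least $2^{K/8}$ other points, whose pairwise Hamming distances are at least $K/8$.

(ii) Let $M\ge2$, and let $\theta_0,\dots,\theta_M$ have pairwise distances at least $2\delta$ in a pseudometric $\varrho$. Suppose that the corresponding laws satisfy $\mathrm{KL}(P_j\|P_0)\le(\log M)/16$ for all $j$. Then every estimator $\check\theta$ satisfies $\max_jP_j\{\varrho(\check\theta,\theta_j)\ge\delta\}\ge1/4$.
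\end{lemma}

\end{document}
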